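# Tight Bounds for $\ell_1$-norm Nearest Neighbor Search Using Randomized Partition Trees with Independent Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha proposed randomized partition trees with Cauchy directions for $\ell_1$ nearest neighbor search. We determine how far their guarantees can be improved, either by a sharper analysis or by any other distribution of independent, data-oblivious directions. Queries visit one leaf per tree, and our lower bounds require polynomially large ambient dimension. For doubling measures of integer dimension $d_0\ge2$ and leaf size $n_0\ge100$, the optimal worst-case failure probability of such a tree is $\Theta(\min\{1,(d_0+\ln n_0)n_0^{-1/d_0}\})$. The earlier bound had exponent $1/(2d_0)$. When the nearest of $n$ points is $c\ge100$ times closer than all others, the optimal number of trees is $(n/n_0)^{\Theta((\ln c)/c)}$, up to constant factors. This second lower bound holds even if every node picks its direction from a random pool, and picks its threshold, with full knowledge of the data and the queries, provided that the splits are balanced. For large $c$, such forests are therefore polynomially worse than locality sensitive hashing. Cauchy trees attain both bounds.

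*Keywords:* Nearest Neighbor Search, Randomized Partition Tree, Lower Bounds.

## 1 Introduction

A randomized partition (RP) tree answers a nearest neighbor query by routing it through a sequence of random hyperplanes and scanning the at most $n_0$ points of the leaf that it reaches. Dasgupta and Sinha [3] analyzed these trees for the $\ell_2$ norm. Their analysis rests on a fact about three points: if $x$ is closer to $q$ than $y$ is by a ratio $r$, a Gaussian direction places $y$ between $q$ and $x$ with probability at most $r/2$. Sinha [14] adapted the trees to the $\ell_1$ norm using Cauchy directions, and gave the estimate $\frac45\sqrt r$, supported by numerical integration. For doubling measures of dimension $d_0$, this leads to a failure bound of order $(d_0+\ln n_0)n_0^{-1/(2d_0)}$. The nonlinear embedding of Wang and Dasgupta [16] also turns $r$ into $\sqrt r$. The experiments in [14] favor Cauchy trees over the locality sensitive hashing (LSH) scheme of Datar et al. [4], which uses the same directions.

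This raises two questions. Could a better analysis, or a better distribution of directions, recover the Euclidean rate? And can such trees match LSH in the worst case? We show that the answer to both is no. The square root can be replaced by

$$\psi(r)=r\ln(e/r),$$

but no distribution of independent directions removes the logarithm.

For doubling measures, we show that the Cauchy tree fails with probability $O((d_0+\ln n_0)n_0^{-1/d_0})$ (Theorem 3.4). For every distribution of directions in sufficiently high dimension, we construct a doubling measure, a query and a sample size for which this bound, capped at 1, is attained up to a constant (Theorem 4.5). Thus the leaf size needed for a small constant failure probability is $\Theta(d_0\ln d_0)^{d_0}$.

For queries whose nearest neighbor is $c\ge100$ times closer than all other points, a Cauchy tree succeeds with probability $\Omega((n/n_0)^{-36\psi(1/c)})$ (Theorem 3.3). Conversely, take any pool of independent random directions, of at most subexponential size. In dimension polynomial in $c$, $n$ and the pool size, there is an instance on which even the best balanced tree over the pool answers an expected fraction of only $O((n/n_0)^{-\Omega(\psi(1/c))})$ of the queries (Theorem 4.4). LSH has exponent arbitrarily close to $1/c$ [4], which is smaller for large $c$. Our constants are far from optimized, and these worst-case results do not contradict the experiments in [14].

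The closest earlier lower bounds that we know concern hashing and $k$-d trees. Motwani, Naor and Panigrahy [10] and O'Donnell, Wu and Zhou [11] use random near pairs to show that the LSH exponent in $\ell_1$ is of order $1/c$. We also use random near pairs, but must prove a bound that hashing itself violates. Panigrahy [12] and Bazzani and Dasgupta [1] prove lower bounds for axis-parallel trees. Khanna, Padaki and Waingarten [8] study the complexity of learning balanced halfspace trees from a query workload. Truncated Cauchy variables appear in Indyk's work [7], and vectors spread over many scales are familiar hard inputs for linear maps on $\ell_1$ [2, 17]. Our main new step is a decoupling lemma. For suitably chosen data and noise, each direction in an arbitrary pool either sees its own independent Cauchy noise or is overwhelmed by noise.

Section 2 defines the data structures. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

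## 2 Random projection trees with arbitrary directions

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We put $\psi(0)=0$ and $\psi(r)=1$ for $r\ge1$. Then $\psi$ is concave and nondecreasing, and $\psi(ar)\le a\psi(r)$ for $a\ge1$.

### 2.1 Cauchy and truncated Cauchy distributions

A standard Cauchy variable has density $1/(\pi(1+z^2))$. If $\Gamma$ has independent standard Cauchy coordinates, then $a^\top\Gamma$ is $\|a\|_1$ times a standard Cauchy variable.

Let $P$ exceed a sufficiently large absolute constant, and put $L=d\ln P$. Throughout, $Y\in\mathbb R^d$ has independent coordinates, each a standard Cauchy variable conditioned on $[-P,P]$. Each coordinate has density at most $1/2$, second moment at most $P$, and mean absolute value between $\frac2\pi\ln P$ and $\ln P$.

We use the following result [13]. If independent variables have densities at most $B$, their linear combination with coefficient vector $a$ has density at most $\sqrt2B/\|a\|_2$. In particular,

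$$a^\top Y\text{ has density at most }1/\|a\|_2. \tag{1}$$

Call $A$ *tame* if it is a linear combination of independent copies of $Y_1$ with coefficients satisfying $0<\|a\|_1\le1$. For tame $A$, write $u(v)=\Pr(A>|v|)$. Note that $u(A)$ is uniform on $(0,1/2)$.

**Lemma 2.1.**

*(i) If $C$ is standard Cauchy, $s\in\mathbb R$ and $0<a\le1$, then $\mathbb E\min\{1,a|C+s|\}\ge\psi(a)/2$.*

*(ii) If $A$ is tame and $u=u(v)>0$, then $A$ falls in any interval of length $\nu$ with endpoint $v$ with probability at least $\min\{u/2,\,u^2\nu/16\}$.*

*(iii) Let $Y^1,Y^2,\dots$ be independent copies of $Y$, let $a\ne0$, and let $d\ge16P^4$. The mean of $\|\sum_i a_iY^i\|_1$ lies between $\frac2\pi\|a\|_\infty L$ and $\|a\|_1L$. The norm is within a factor $1\pm1/P$ of its mean with probability at least $1-1/P$.*

*Proof.* (i) We have $\Pr(|C+s|>t)\ge\Pr(|C|>t)\ge1/(2\max\{1,t\})$. Integrate over $0<t<1/a$ and multiply by $a$.

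(ii) Sums of independent symmetric unimodal variables are symmetric and unimodal, by Wintner's theorem, so this holds for $A$. Some summand of $A$ exceeds $t$ in absolute value with probability at most $2/(\pi t)$. After discarding such summands, the sum has mean zero and variance at most $4t/\pi$. Chebyshev's inequality gives $\Pr(|A|>t)\le6/(\pi t)$, so $u(t)\le1/t$.

If $u(z)\ge u/2$, the interval $[|z|,4/u]$ therefore has mass at least $u/4$. By unimodality, the density at $z$ is at least $u^2/16$. An interval starting at $v$ either stays among such points $z$, or leaves them and has mass at least $u/2$.

(iii) The bounds on the mean follow from Jensen's inequality and the triangle inequality. Each coordinate has second moment at most $P\|a\|_2^2$. By the density bound above, its mean absolute value is at least $\|a\|_2/4$. Chebyshev's inequality bounds the probability of a deviation by $16P^3/d$. □

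### 2.2 Random projection trees and balanced trees

We assume $n\ge n_0\ge100$, which makes rounding harmless. Let $\mathcal D$ be a distribution on nonzero vectors in $\mathbb R^d$. An *RP tree with law $\mathcal D$* splits a cell of $m>n_0$ points as follows.

1. Draw $U$ from $\mathcal D$ and $\beta$ uniformly from $[1/4,3/4]$, independently of everything else.
2. Let $v$ be the $\lceil\beta m\rceil$-th smallest projection of the cell onto $U$.
3. Send a point $z$ to the left if $U^\top z\le v$, and to the right otherwise.

The *Cauchy tree* of [14] is the case in which $U$ has independent standard Cauchy coordinates. Projections of the data will be distinct almost surely wherever we use them. Each child then receives between $m/5$ and $4m/5$ points. Each rank is selected with probability at most $2/m$, with equality for ranks in $[m/4+1,3m/4]$. A tree *answers* a query if the query's leaf contains its nearest neighbor, and *fails* otherwise.

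A *pool* is a list $U_1,\dots,U_K$ of independent nonzero random vectors, whose laws are arbitrary and may differ. A *balanced tree over the pool* is any tree of tests $U_j^\top z\le v$ in which each child receives at most $4/5$ of its parent's data points and each leaf holds at most $n_0$. The indices $j$ and thresholds $v$ may be chosen in any way. This includes RP trees, median splits, and rules that try many random directions and keep the best one.

A query is *$c$-separated at radius $r$* if one data point is within $\ell_1$ distance $r$ of it and all the others are at distance at least $cr$.

As in [3, 14], a probability measure $\mu$ is *doubling of dimension $d_0$ at $q$* if $\mu(B(q,2r))\le2^{d_0}\mu(B(q,r))$ for all $r>0$. Here $B$ denotes a closed $\ell_1$ ball.

## 3 Analysis of the Cauchy tree

### 3.1 How often does a far point project between two near points?

The analysis in [14] places $x-q$ on a coordinate axis. Since the Cauchy distribution on $\mathbb R^d$ is not rotation invariant, we avoid this reduction. Instead we write Cauchy variables as Gaussians with random scales, as Li, Samorodnitsky and Hopcroft [9] do for sign projections.

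**Proposition 3.1.** *Let $q,x,y$ be distinct, with $r=\|q-x\|_1/\|q-y\|_1\le1$. If $U$ has independent standard Cauchy coordinates, then $U^\top y$ lies strictly between $U^\top q$ and $U^\top x$ with probability at most $2\psi(r)$.*

*Proof.* Take $q=0$ and $\|y\|_1=1$. Write $U_i=g_iV_i$, where $V_i=1/|g_i'|$ and all $g_i,g_i'$ are independent standard Gaussians. Put $a=\|(V_ix_i)_i\|_2$ and $b=\|(V_iy_i)_i\|_2$. Since $\mathbb Ee^{-tV_i^2}=e^{-\sqrt{2t}}$, the variables $a$ and $b$ are distributed as $r/|g|$ and $1/|g|$ for a standard Gaussian $g$.

Given $V$, the Gaussian bound [3, Corollary 2] quoted in the introduction shows that the probability is at most

$$\min\{1,a/b\}\le\int_0^\infty\min\{a,t\}\,\mathbf 1\{b<t\}\,\frac{dt}{t^2}.$$

The first factor increases with each $V_i$, and the second decreases. By Harris's inequality [6], the expectation of their product is at most the product of their expectations. Also $\Pr(a>s)\le r/s$, so $\mathbb E\min\{a,t\}\le r(\ln(e/r)+\ln^+t)$. Substituting $s=1/t$, the probability is at most

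$$r\int_0^\infty\big(\ln(e/r)+\ln^+(1/s)\big)\Pr(|g|>s)\,ds\le r(\ln(e/r)+1)\le2\psi(r).\qquad□$$

### 3.2 Potential function and failure probability

Assume that the data points are distinct, and that $q$ is not one of them, since otherwise the tree cannot fail. Order them as $x_{(1)},x_{(2)},\dots$ by distance from $q$. Following the potential function method of [3], define

$$r_i=\frac{\|q-x_{(1)}\|_1}{\|q-x_{(i)}\|_1},\qquad\Psi_m=\frac1m\sum_{i=1}^m\psi(r_i).$$

The sequence $\Psi_m$ is nonincreasing.

**Lemma 3.2.** *At a cell of the Cauchy tree with $m$ points, including $x_{(1)}$, the split separates $q$ from $x_{(1)}$ with probability at most $4\Psi_m$.*

*Proof.* Almost surely, separation requires that the threshold point is $x_{(1)}$ or projects strictly between $q$ and $x_{(1)}$. By Proposition 3.1, its probability is at most $\frac2m\big(1+2\sum_{i=2}^m\psi(r_i)\big)\le4\Psi_m$. □

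Say that a cell is in *band* $i\ge0$ if its size lies in $(n_0(5/4)^i,\,n_0(5/4)^{i+1}]$. A root-to-leaf path meets each band at most once.

**Theorem 3.3.** *If $c\ge100$, the Cauchy tree answers any $c$-separated query with probability at least $\frac13(n/n_0)^{-36\psi(1/c)}$.*

*Proof.* In band $i$, the separation probability is at most $\varepsilon_i=4(4/5)^i/n_0+4\psi(1/c)\le1/2$. There are at most $1+\log_{5/4}(n/n_0)$ bands. By induction over the bands, the success probability is at least

$$\prod_i(1-\varepsilon_i)\ge e^{-2\sum_i\varepsilon_i}\ge e^{-0.4-8\psi(1/c)}(n/n_0)^{-36\psi(1/c)}.$$

The first factor is at least $1/3$. □

**Theorem 3.4.** *Let $\mu$ have no atoms and be doubling of dimension $d_0\ge2$ at $q$. Draw $n$ data points independently from $\mu$. Over the data and the tree, the Cauchy tree fails on $q$ with probability $O((d_0+\ln n_0)n_0^{-1/d_0})$.*

*Proof.* Let $F(r)=\mu(B(q,r))$. Realize the ordered distances as $R_i=\inf\{r:F(r)\ge T_i\}$, where $T_1<\dots<T_n$ are uniform order statistics. For $0<r<R_1$,

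$$T_i\le F(R_i)\le(2R_i/r)^{d_0}F(r)\le(2R_i/r)^{d_0}T_1.$$

Hence $r_i\le2(T_1/T_i)^{1/d_0}$. Since $\mathbb E[T_1/T_i]=1/i$, Jensen's inequality gives $\mathbb Er_i\le2i^{-1/d_0}$. The average of these bounds over $i\le m$ is at most $4m^{-1/d_0}$. By concavity, $\mathbb E\Psi_m\le4\psi(m^{-1/d_0})$.

Put $\rho_0=n_0^{-1/d_0}$ and $\gamma=(4/5)^{1/d_0}$. A union bound over the bands bounds the failure probability by

$$16\sum_{i\ge0}\psi(\rho_0\gamma^i)=\frac{16\psi(\rho_0)}{1-\gamma}+\frac{16\rho_0\gamma\ln(1/\gamma)}{(1-\gamma)^2}=O(d_0\psi(\rho_0)).$$

Finally, $d_0\psi(\rho_0)=(d_0+\ln n_0)n_0^{-1/d_0}$. □

For the $\ell_2$ norm and Gaussian directions, the same proofs apply with $r$ in place of $\psi(r)$. They give failure probability $O(d_0n_0^{-1/d_0})$ and exponent $O(1/c)$. We now show that the additional logarithm in $\ell_1$ is unavoidable.

## 4 Lower bounds for arbitrary directions

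### 4.1 How does an arbitrary pool act on Cauchy-like data?

Data will be built from copies of $Y$, and queries will be displaced along a noise vector $W$. Cauchy noise alone is not enough for our argument, because different directions may see strongly dependent projections of it. We therefore split each direction into a head of large coordinates and a tail. We add extra noise that overwhelms any direction whose tail is substantial or whose head contains a frequently used coordinate. The remaining directions have disjoint heads.

Rescaling a direction does not change the available splits, so assume $\|U_j\|_2=1$.

**Lemma 4.1 (Decoupling).** *Let $K\le P$ and $d\ge P^{162}$. There is a random vector $W$, independent of $Y$ and of the pool, with $\Pr(\|W\|_1>20L)\le1/P$ and the following property. With probability at least $1-1/P$ the pool is* good, *meaning that, conditionally on the pool, there exist:*

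- *a set $G\subseteq\{1,\dots,K\}$ and numbers $\sigma_j>0$ for $j\in G$;*
- *variables $A_j$, $j\in G$, that are functions of $Y$;*
- *variables $C_j$, $j\in G$, and $Z=(Z_1,\dots,Z_K)$, jointly independent of $Y$;*

*such that:*

*(a) The $A_j$, the $C_j$ and the vector $Z$ are mutually independent. Each $A_j$ is tame, and each $C_j$ is standard Cauchy.*

*(b) For $j\in G$, the density of $\sigma_jA_j$ is at most 2. Each of the following holds with probability at least $1-1/P$:*
$$|U_j^\top Y-\sigma_jA_j|\le P^{-3},\qquad|U_j^\top W-\sigma_jC_j-Z_j|\le P^{-3}.$$

*(c) For $j\notin G$, the variable $Z_j$ falls in any given interval of length $P^2$ with probability at most $1/P$. Each of the following holds with probability at least $1-1/P$:*
$$|U_j^\top Y|\le P,\qquad|U_j^\top W-Z_j|\le P^{-3}.$$

*Proof.* Define

$$H_j=\{i:|U_{ji}|\ge P^{-13}\},\qquad H_j'=\{i:|U_{ji}|\ge P^{-58}\},$$
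$$F=\Big\{i:\sum_j\Pr(i\in H_j')\ge P^{-28}\Big\}.$$

Then $|H_j|\le P^{26}$, $|H_j'|\le P^{116}$ and $|F|\le P^{145}$. The set $F$ depends only on the laws of the directions.

Let $\Gamma_i$ be standard Cauchy, $g_i$ standard Gaussian, and $\xi_i$ Bernoulli with mean $P^{-15}$, all independent. Put

$$\widehat\Gamma_i=\Gamma_i\mathbf 1\{|\Gamma_i|\le P^{28}\},\qquad s_i=\begin{cases}P^{16}&i\in F,\\P^{15}\xi_i&i\notin F,\end{cases}\qquad W_i=\widehat\Gamma_i+s_ig_i.$$

Then $\mathbb E\|W\|_1\le d\big(\frac1\pi\ln(1+P^{56})+1\big)+P^{161}\le19L$. The variance of $\|W\|_1$ is $O(dP^{32})$, so Chebyshev's inequality gives the norm bound.

By independence of the directions, with probability at least $1-K\cdot P^{26}\cdot P^{-28}\ge1-1/P$,

$$(H_j\setminus F)\cap H_{j'}'=\emptyset\quad\text{for all }j\ne j'. \tag{2}$$

Fix a pool satisfying (2). Let $t_j^2=\sum_{i\notin H_j}U_{ji}^2$, and let $G$ consist of those $j$ with $H_j\cap F=\emptyset$ and $t_j<P^{-4}$. The sets $H_j$, $j\in G$, are nonempty and pairwise disjoint. Their union $H$ has at most $P^{27}$ elements. For $j\in G$, put

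$$\sigma_j=\sum_{i\in H_j}|U_{ji}|,\qquad\sigma_jA_j=\sum_{i\in H_j}U_{ji}Y_i,\qquad\sigma_jC_j=\sum_{i\in H_j}U_{ji}\Gamma_i.$$

For every $j$, put

$$Z_j=\sum_{i\notin H}U_{ji}\widehat\Gamma_i+\sum_iU_{ji}s_ig_i.$$

These variables use disjoint sets of independent inputs, which proves (a). The density bound in (b) follows from (1).

For $j\in G$, the variance of $U_j^\top Y-\sigma_jA_j$ is at most $P^{-7}$. For every $j$, the variance of $U_j^\top Y$ is at most $P$. Chebyshev's inequality gives both assertions about $Y$.

By (2), coordinates belonging to the heads $H_{j'}$ with $j'\in G\setminus\{j\}$ contribute at most $P^{27}P^{-58}P^{28}=P^{-3}$ to $|U_j^\top\widehat\Gamma|$. For $j\in G$, we also have $\widehat\Gamma=\Gamma$ on $H_j$, except with probability $P^{-2}$. This gives both assertions about $W$.

Finally, let $j\notin G$. Given $\Gamma$ and $\xi$, the variable $Z_j$ is Gaussian with variance $V=\sum_iU_{ji}^2s_i^2$. If $H_j$ meets $F$, then $V\ge P^6$. Otherwise $t_j\ge P^{-4}$, and

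$$V\ge P^{30}\sum_{i\notin H_j}U_{ji}^2\xi_i.$$

The last sum has mean $t_j^2P^{-15}$ and variance at most $t_j^2P^{-41}$. It is at least half its mean except with probability $4P^{-3}$, and then $V\ge P^6$ again. An interval of length $P^2$ thus has probability at most $0.4/P+4P^{-3}\le1/P$. □

### 4.2 Probability estimation for a fixed tree

We first treat one direction. The following estimate must hold for every interval, since the tree may choose its thresholds freely, and for every shift, since we will condition on $Z$.

**Lemma 4.2.** *There is an absolute constant $a_0\in(0,1/64]$ with the following property. Let $0<\rho\le1$ and $\theta=a_0\psi(\rho)$. For every tame $A$ there is a function $\chi\ge1$ with $\mathbb E\chi(A)^\theta\le e^{\theta/50}$ such that the following holds. Let $Q=A+\rho(C+s)$, where $C$ is an independent standard Cauchy variable and $s\in\mathbb R$. For any interval $J$ with $m=\Pr(A\in J)>0$,*

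$$\tau(J):=\frac{\Pr(A\in J,\,Q\in J)^2}{\Pr(A\in J)\Pr(Q\in J)}\le(m\,\chi(z))^\theta\quad\text{for all }z\in J\text{ with }u(z)>0.$$

*Proof.* Put $\kappa=10^{-8}$. Let $\chi(z)=1/(1-2\kappa)$ if $u(z)\ge\kappa$, and $\chi(z)=(4/u(z))^8$ otherwise. Since $u(A)$ is uniform, $\mathbb E\chi(A)^{1/16}\le1+8\sqrt\kappa$. Jensen's inequality gives $\mathbb E\chi(A)^\theta\le e^{128\sqrt\kappa\,\theta}\le e^{\theta/50}$.

Let $p$ be the probability that both $A$ and $Q$ lie in $J$, and $\phi$ the probability that exactly one does. The denominator of $\tau(J)$ is at least $p^2+p\phi$. Also, given $A$, the density of $Q$ is at most $1/(\pi\rho)$. Hence

$$\tau(J)\le\frac1{1+\phi/m},\qquad\tau(J)\le\frac pm\le\frac{|J|}\rho. \tag{3}$$

Let $v$ be a finite endpoint of $J$ with $u=u(v)>0$, and put $N=\rho(C+s)$. Up to endpoints, the symmetric difference of $J$ and $J-N$ contains either all of $J$ or an interval of length $|N|$ with endpoint $v$. Lemma 2.1(ii) gives

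$$\frac\phi m\ge\mathbb E\min\Big\{1,\frac u{2m},\frac{u^2|N|}{16m}\Big\}. \tag{4}$$

We show that $\tau(J)\le m^\theta$ in each of two cases.

*Case 1: $m\le(u/4)^8$.* Here $u/2>m$ and $u^2/16\ge m^{1/4}$, so Lemma 2.1(ii) gives $|J|\le m^{3/4}$. If $m<\rho^4$, then (3) yields $\tau(J)\le m^{1/2}$. If $m\ge\rho^4$, then $m^{1/8}\ge\sqrt\rho$. By (4) and Lemma 2.1(i),

$$\frac\phi m\ge\frac12\psi(\rho m^{-1/8})\ge\frac14m^{-1/8}\psi(\rho)\ge\frac1{32}\psi(\rho)\ln\frac1m.$$

The last expression is at most 1, since $m\ge\rho^4$. Using $1/(1+t)\le e^{-t/2}$ on $[0,1]$, we obtain $\tau(J)\le m^{\psi(\rho)/64}$.

*Case 2: $u\ge\kappa$ and $m>(u/4)^8$.* Now (4) gives $\phi/m\ge\kappa^2\psi(\rho)/32$, so $\tau(J)\le e^{-\kappa^2\psi(\rho)/64}$. Since $m>(\kappa/4)^8$, this is at most $m^\theta$ for a small enough $a_0$.

Suppose that neither case applies to any endpoint. Then $J$ either contains the central interval $\{z:u(z)\ge\kappa\}$ or is disjoint from it. In the first situation, $m\ge1-2\kappa$. In the second, the endpoint $v$ nearer to zero satisfies $m>(u(v)/4)^8\ge(u(z)/4)^8$. Either way $m\chi(z)\ge1\ge\tau(J)$. □

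**Proposition 4.3.** *In the setting of Lemma 4.1, fix a good pool and a tree of depth at most $h$ consisting of tests $U_j^\top z\le v$. Let $4/P\le\rho\le1$, $\theta=a_0\psi(\rho)$ and $\alpha>0$. Summing over leaf cells $B$,*

$$\sum_{B:\ \Pr(Y\in B)\le\alpha^2}\Pr(Y\in B,\ Y+\rho W\in B)\le\alpha+\alpha^{\theta/2}e^{\theta h/100}+\frac{4\cdot2^h}P.$$

*Proof.* For $j\in G$, let $Q_j=A_j+\rho(C_j+Z_j/\sigma_j)$. Consider a node with test $(j,v)$.

- If $j\in G$, replace the projections of $Y$ and $Y+\rho W$ by $\sigma_jA_j$ and $\sigma_jQ_j$. By Lemma 4.1(b), this changes one of the two outcomes with probability at most $2/P+12P^{-3}$.
- If $j\notin G$, replace only the projection of $Y+\rho W$, by $\rho Z_j$. The error is at most $2P$ except with probability $2/P$. Since $4P/\rho\le P^2$, Lemma 4.1(c) shows that the outcome changes with probability at most $3/P$.

Thus, except with probability $4\cdot2^h/P$, no replacement changes any outcome.

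Condition on $Z$, which is independent of $Y$ and of the $C_j$. At each node with $j\notin G$, keep only the child selected by $\rho Z_j$. Each surviving leaf $B$ determines a box $B^\circ=\prod_{j\in G}J_j$ through the remaining tests on its path. These boxes partition $\mathbb R^G$. If no outcome changes and both points lie in $B$, then $B$ survives and both vectors $A=(A_j)$ and $Q=(Q_j)$ lie in $B^\circ$.

Write $m_B=\Pr(A\in B^\circ)$. At most $1/\alpha$ surviving leaves have $m_B>\alpha$. Each of them that occurs in the sum contributes at most $\Pr(Y\in B)\le\alpha^2$. Their total contribution is at most $\alpha$.

For the other leaves, we may assume $m_B>0$. Put $\tau_B=\prod_j\tau(J_j)$. The pairs $(A_j,Q_j)$ are independent given $Z$, and $\sum_B\Pr(Q\in B^\circ)=1$. The Cauchy–Schwarz inequality and Lemma 4.2 give

$$\Big(\sum_{m_B\le\alpha}\Pr(A\in B^\circ,\,Q\in B^\circ)\Big)^2\le\sum_{m_B\le\alpha}m_B\tau_B\le\alpha^\theta\,\mathbb E\prod_{j\text{ tested}}\chi_j(A_j)^\theta.$$

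The product runs over the distinct indices tested on the path of $A$ in the pruned tree. There are at most $h$ of them, and each newly tested $A_j$ is independent of those already revealed. The expectation is therefore at most $e^{\theta h/50}$. □

### 4.3 Separated queries and comparison with LSH

**Theorem 4.4.** *There are absolute constants $a_1,a_2>0$ for which the following holds. Let $c\ge2$, $n\ge n_0\ge100$, $K\le\exp(n^{1/4})$ and $d\ge(cnK)^{a_2}$. Fix the laws of a pool of $K$ independent directions in $\mathbb R^d$. Then there are $n$ data points and $n$ queries, all $c$-separated at a common radius, such that*

$$\mathbb E_{\rm pool}\ \max_{\mathcal T}\ \big(\text{fraction of the queries answered by }\mathcal T\big)=O\big((n/n_0)^{-a_1\psi(1/c)}\big).$$

*The maximum is over all balanced trees over the pool.*

*Proof.* Let $P$ be a large constant times $cn^2K$, and let $\rho=1/(100c)$. A large enough $a_2$ ensures $d\ge P^{162}$. Draw independent copies $(Y^i,W^i)$ of $(Y,W)$, and put

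$$x_i=Y^i,\qquad q_i=Y^i+\rho W^i.$$

By Lemmas 2.1(iii) and 4.1, with probability at least $1-n^2/P\ge1/2$, all distinct data points are at distance at least $0.6L$ and all $\|q_i-x_i\|_1\le L/(5c)$. On this event every query is $c$-separated at radius $L/(5c)$, and $x_i$ is the nearest neighbor of $q_i$.

Let $h=\lfloor\frac14\log_2(n/n_0)\rfloor$. We may assume $h\ge1$. Fix a good pool. Let $\Delta$ be the largest difference between the probability and the sample frequency of an event $\{Y\in B\}$ or $\{Y\in B,\ Y+\rho W\in B\}$. Here $B$ ranges over intersections of at most $h$ halfspaces with normals in the pool.

These sets $B$ have at most $(2K(2n+1))^h$ traces on $2n$ points. The Vapnik–Chervonenkis inequality [5] states that a class with at most $s$ traces on any $n$ sample points has expected uniform deviation $O(\sqrt{\ln(2s)/n})$. Hence

$$2^h\,\mathbb E\Delta=O\Big(n^{1/4}\sqrt{h\ln(Kn)/n}\Big)=O(n^{-1/9}).$$

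Take any balanced tree and cut it off at depth $h$. This can only increase the number of pairs $(q_i,x_i)$ that share a leaf. Each leaf now holds at most $(4/5)^hn$ points, since $n_0\le16^{-h}n$. Put $\alpha^2=2(4/5)^h$.

If $\Delta\le(4/5)^h$, every leaf satisfies $\Pr(Y\in B)\le\alpha^2$. Proposition 4.3 holds for every fixed tree, so the fraction of pairs sharing a leaf is at most

$$\alpha+\alpha^{\theta/2}e^{\theta h/100}+4\cdot2^h/P+2^h\Delta.$$

If $\Delta>(4/5)^h$, this bound exceeds 1 and holds trivially. It therefore holds for all balanced trees simultaneously.

Since $\frac14\ln\frac54-\frac1{100}>\frac1{25}$, the expectation of the bound is $O(e^{-\theta h/25})$. Pools that are not good add at most $1/P$. Conditioning on the distance event at most doubles the expectation, so some instance in that event satisfies the same estimate. Finally, $\theta\ge a_0\psi(1/c)/100$. □

Almost every instance in this construction has almost surely distinct projections, so we may choose one that does. For large $n$, the theorem then covers any forest of at most $n$ RP trees with any law $\mathcal D$, by taking $K=n^2$.

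A forest of $N$ balanced trees over the pool answers at most $N$ times the maximum in Theorem 4.4. To answer half of the queries on average, it needs

$$N=\Omega\big((n/n_0)^{a_1\psi(1/c)}\big).$$

By Theorem 3.3, $O((n/n_0)^{36\psi(1/c)})$ independent Cauchy trees suffice when $c\ge100$.

The bound on retrieved points used in [14] is $Nn_0$, and it must therefore be $\Omega(n^{a_1\psi(1/c)})$. In contrast, for every fixed $c$, Cauchy LSH with a suitable bucket width has exponent at most $2/c$ [4]. It answers each of these queries with constant probability using $O(n^{2/c})$ tables and retrieved points. For every sufficiently large constant $c$, the gap is polynomial in $n$.

### 4.4 Doubling measures

We now arrange copies of $Y$ in a hierarchy. The resulting measure is doubling at every point of its support, although Theorem 3.4 needs this only at the query.

**Theorem 4.5.** *There is an absolute constant $a_3$ for which the following holds. Let $d_0\ge2$ and $n_0\ge100$ be integers, let $d\ge(2^{d_0}n_0)^{a_3}$, and let $\mathcal D$ be any distribution on nonzero vectors in $\mathbb R^d$. Then there exist:*

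- *a probability measure $\mu$ without atoms, doubling of dimension $d_0$ at every point of its support;*
- *a query $q$ in that support, and a sample size $n\le4^{d_0}n_0$;*

*such that the RP tree with law $\mathcal D$, built on $n$ independent samples from $\mu$, fails on $q$ with probability*

$$\Omega\big(\min\{1,\ (d_0+\ln n_0)\,n_0^{-1/d_0}\}\big).$$

*Proof.* Put

$$M=2^{d_0},\qquad k=\lceil\log_Mn_0\rceil+1,\qquad n=M^k,\qquad h=1+\lfloor\log_5(M/4)\rfloor,$$
$$\lambda_i=2^{-i}-2^{-k-1}\quad(1\le i\le k+1),\qquad b=\lambda_k/1000,\qquad\rho_0=n_0^{-1/d_0}.$$

Then $Mn_0\le n\le M^2n_0$, $d_0/5\le h\le d_0$, and $b\ge\rho_0/8000$. Also $\rho_0\ge n^{-1/2}$. Let $P=P_0n^3$ for a large constant $P_0$. Apply Lemma 4.1 to $h$ independent directions with law $\mathcal D$.

*The measure.* For each nonempty word of length at most $k$ over $\{1,\dots,M\}$, take an independent copy of $Y$. For a word $w$ of length $k$, with prefixes $w|i$, define

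$$p_w=\sum_{i=1}^k\lambda_iY^{w|i}.$$

Fix a vector $f$ with $\|f\|_1\le P^{-3}$ and $U^\top f\ne0$ almost surely for $U\sim\mathcal D$. Such a vector exists by Fubini's theorem. Let $o=(1,\dots,1)$.

To sample from $\mu$, draw a uniform word $w$ of length $k$ and a uniform position $t\in[-1,1]$. Output $p_w+tf$ if $w\ne o$, and $p_o+tbW$ if $w=o$. Thus $\mu$ lives on $n$ segments. The query is $q=p_o+bW$.

*The doubling property.* Let $D_i$ be the expected distance between centers whose words first differ at position $i$, and let $D_{k+1}=0$. For independent copies $X^j$ of the difference of two independent copies of $Y$,

$$D_i=\mathbb E\Big\|\sum_{j=i}^k\lambda_jX^j\Big\|_1,\qquad D_{i+1}=\mathbb E\Big\|\sum_{j=i}^k\lambda_{j+1}X^j\Big\|_1.$$

Such an expectation is even and convex in each coefficient, so it is nondecreasing in the absolute value of each. The ratio $\lambda_{j+1}/\lambda_j=\frac12(1-\lambda_k/\lambda_j)$ decreases with $j$. Hence $D_{i+1}\le(\lambda_{i+1}/\lambda_i)D_i$. Lemma 2.1(iii) gives

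$$D_i-2D_{i+1}\ge(\lambda_k/\lambda_i)D_i\ge0.6\lambda_kL,\qquad D_i\le2L.$$

Let $\mathcal G$ be the event that $0<\|W\|_1\le20L$ and that all distances between centers are within a factor $1\pm1/P$ of their means. It fails with probability $O(n^2/P)$.

Put $\eta=\lambda_kL/10$. On $\mathcal G$, two points whose words first differ at position $i$ are at distance $D_i\pm\eta$. Two points of one segment are at distance at most $\eta$. Moreover,

$$D_i-\eta>2(D_{i+1}+\eta)\qquad(1\le i\le k). \tag{5}$$

Take $z$ in the support and $r>0$. If $B(z,2r)$ meets only the segment of $z$, its mass is at most twice that of $B(z,r)$. Otherwise, let $i$ be the earliest position at which the word of a segment meeting $B(z,2r)$ differs from the word of $z$. Then $\mu(B(z,2r))\le M^{1-i}$. By (5), $B(z,r)$ contains every segment sharing the first $i$ letters with $z$, so its mass is at least $M^{-i}$. On $\mathcal G$, therefore, $\mu$ is doubling of dimension $d_0$ and has no atoms.

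*The sample.* Let $\mathcal E$ be the event that exactly one sample $x$ has word $o$, that its position is $t_x\le-1/2$, and that at most $4n/(3M)$ samples have first letter 1. The first two conditions hold with probability at least $1/(4e)$. Given them, the expected number of samples with first letter 1 is $n/M$. Markov's inequality gives $\Pr(\mathcal E)\ge1/(16e)$.

On $\mathcal E\cap\mathcal G$, the point $x$ is the unique nearest neighbor of $q$, by (5). The event $\mathcal E$ depends only on the words and positions of the samples. Fix these so that $\mathcal E$ holds, and fix a good pool. We do not condition on $\mathcal G$.

Follow the path of $x$, using $U_j$ for its $j$-th split. For $j\le h$, the cell being split has

$$m\ge5^{1-h}n\ge4n/M\ge4n_0$$

points, so the split does take place. At most $m/3$ of these points have first letter 1. Except with probability $O(nh/P)$, the approximations in Lemma 4.1 hold for $W$, for every copy of $Y$, and for all $j\le h$.

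*Case 1: some $j\le h$ is not in $G$.* Except with probability $1/P$, we have $|Z_j|>P^2/2$. The center $p_o$ and all samples other than $x$ project into $[-P-1,P+1]$. The points $q$ and $x$ project to opposite sides of $U_j^\top p_o$, at distance at least $b(P^2/2-1)/2>3P$ from it. Every other sample thus lies strictly between them. The threshold point is not extreme in its cell, so it is not $x$. Hence $q$ and $x$ are separated by the $j$-th split at the latest, with probability $1-O(n^2/P)$.

*Case 2: every $j\le h$ is in $G$.* Let $A_j^{w|i}$ be the variable $A_j$ for the copy $Y^{w|i}$. Put

$$X_{j,w}=\sum_i\lambda_iA_j^{w|i},\qquad N_j=C_j+Z_j/\sigma_j.$$

Assign *ideal projections* $\sigma_jX_{j,w}$ to samples with word $w\ne o$. Assign $\sigma_j(X_{j,o}+t_xbN_j)$ to $x$, and $\sigma_j(X_{j,o}+bN_j)$ to $q$. Order samples with the same word by their true projections. That order is determined by $U_j^\top f$ and the positions, which are fixed.

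When the approximations hold, ideal and true projections differ by at most $2P^{-3}$. For points with different words, the difference of ideal projections has density at most $2/\lambda_k$, because of the independent summand for the last letter. So, except with probability $O(n^2/P)$, the ideal and true orders agree on all such pairs. It suffices to analyze the path of $x$ under the ideal orders.

Condition on $Z$ and on the variables used in the splits before the $j$-th. This fixes the current cell, of size $m$. The variables $X_{j,w}$ are tame and have a common law, with tail function $u$.

Consider the at least $2m/3$ points of the cell whose first letter is not 1. Their ideal projections are jointly independent of $(X_{j,o},N_j)$. Call such a point *eligible* if its rank among these points lies in $[m/4+1,5m/12]$. There are at least $m/6-2\ge m/7$ eligible points. Wherever the remaining points fall, an eligible point has rank in $[m/4+1,3m/4]$ in the whole cell. It is therefore chosen as the threshold with probability $2/m$.

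Each of the points considered has $u(X_{j,w})<1/56$ with probability $1/28$. By Markov's inequality, with probability at least $1/2$, at least $m/14$ eligible points have $u(X_{j,w})\ge1/56$. Condition on such an outcome, and let $v=X_{j,w}$ for one of these points. It lies strictly between $x$ and $q$ whenever $|X_{j,o}-v|<b|N_j|/2$. By Lemma 2.1(i) and (ii), this has probability at least

$$\mathbb E\min\Big\{\frac1{112},\ \frac{b|N_j|}{32\cdot56^2}\Big\}=\Omega(\psi(b)).$$

Whatever happened earlier, the $j$-th threshold thus lies strictly between $x$ and $q$ with probability at least $\frac12\cdot\frac m{14}\cdot\frac2m\cdot\Omega(\psi(b))$. Some one of the $h$ splits does so with probability $\Omega(\min\{1,h\psi(b)\})$.

*Averaging.* In both cases we have a lower bound on the probability of separating $q$ from $x$. Average over the pool and the sample, and subtract the probability that $\mathcal G$ fails. The probability that $\mathcal G$ holds and the tree fails is at least

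$$\Omega(\min\{1,d_0\psi(\rho_0)\})-O(n^2/P).$$

Since $\rho_0\ge n^{-1/2}$ and $P=P_0n^3$, the second term is at most half the first when $P_0$ is large. Some realization of $(\mu,q)$ in $\mathcal G$ therefore has the claimed failure probability. □

Theorems 3.4 and 4.5 determine the leaf size needed for a guarantee that is uniform over sample sizes, ambient dimensions and doubling measures. For failure probability at most $\delta$, with $\delta$ below an absolute constant, the necessary and sufficient leaf size is

$$n_0=\Theta\Big(\frac{d_0}\delta\ln\frac{d_0}\delta\Big)^{d_0}.$$

## 5 Conclusion

The square root in the analysis of Cauchy trees can be improved to $r\ln(e/r)$. Among RP trees with independent, data-oblivious directions in high dimension, the resulting bounds are optimal: up to a constant factor for doubling measures, and up to a constant in the exponent for separated queries. The latter lower bound survives arbitrary selection of balanced splits from a random pool, and it separates such forests from LSH. Our lower bounds do not cover directions computed from the data, dependent pools, overlapping cells or backtracking. We also leave open the smallest ambient dimension in which they hold.
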